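\documentclass[final]{siamltex}
\usepackage{amssymb,amsmath}
\def\kk{\mathbb{K}}
\def\ZZ{\mathbb{Z}}
\def\Oc{\mathcal{O}}
\def\Osft{\tilde{\mathcal{O}}}
\def\ML{\mathcal{L}}
\def\MH{\mathcal{H}}
\def\MP{\mathcal{P}}
\def\MM{\mathrm{MM}}
\def\tr{\mathrm{tr}}
\newtheorem{problem}[theorem]{Problem}

\title{Characteristic and minimal polynomials of Toeplitz-block-Toeplitz matrices\\ and their computation by syzygies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $T$ be a Toeplitz-block-Toeplitz matrix made of $n\times n$ blocks of size $n$, and let $N=n^2$. We give Monte Carlo algorithms, over any field, which compute the minimal polynomial of $T$, and the vector $p(T)g$ for any $g$ and any polynomial $p$ of degree at most $N$. They use $\Osft(N^{(\omega+1)/2})$ field operations, that is $\Oc(N^{1.69})$, where $\omega$ is the exponent of matrix multiplication. The characteristic polynomial is obtained at the same cost if the characteristic of the field is zero or larger than $N$, or if no eigenspace has dimension larger than $n$. The matrix is not assumed to be generic. The previous bounds were at least quadratic in $N$; ours equals the best published bound for solving one system $Tu=g$ exactly.

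For any fixed number $d\ge2$ of levels of equal size, the minimal polynomial and $p(T)g$ are still obtained in subquadratic time.
\end{abstract}

\section{Introduction}
A convolution restricted to a box of $\ZZ^d$ is represented by a Toeplitz matrix with $d$ levels. For $d=2$ it is called Toeplitz-block-Toeplitz. Such a matrix, of order $N$, has $\Oc(N)$ parameters and is applied to a vector in $\Osft(N)$ operations, where $\Osft$ hides powers of $\log N$. One would like to know how much this structure helps for the other tasks of exact linear algebra.

Linear systems have received most of the attention. A matrix with two equal levels has displacement rank $\Oc(\sqrt N)$, so that a system is solved in $\Osft(N^{(\omega+1)/2})$ operations \cite{BJS,KN}. This method uses only one of the levels. In order to use both, Khalil, Mourrain and Schatzman \cite{KMS} proposed to regard a few special solutions as generators of a module of syzygies, and to obtain the other solutions by reduction. They carried this out for one level, and left open the question of an efficient bivariate version. Sakhnovich \cite{Sak} later showed that the two displacement identities together reduce the description of $T^{-1}$ to one matrix with $4N$ entries.

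Less is known about spectral problems. Wiedemann's method \cite{Wie} gives the minimal polynomial in $\Osft(N^2)$ operations, and Horner's rule gives $p(T)g$ at the same cost. Dense methods give the characteristic polynomial in $\Oc(N^\omega)$ operations \cite{NP}. Subquadratic algorithms exist for generic matrices of small displacement rank \cite{Vil,KPSV}. For displacement rank $\sqrt N$ and the present value of $\omega$, however, the bound of \cite{KPSV} is $\Osft(N^{3/2+\omega/4})$. We know of no earlier subquadratic algorithm for any of these three problems with two equal levels, even for generic matrices.

We show that in this case they can be solved in $\Osft(N^{(\omega+1)/2})$ operations, by Monte Carlo algorithms (Theorem~\ref{th:main}). The minimal polynomial and $p(T)g$ require no hypothesis on $T$ or on the field. For the characteristic polynomial, either the characteristic must be zero or larger than $N$, or the eigenspaces must have dimension at most $\sqrt N$. Under the corresponding hypotheses, the cost is $\Osft(m^{\omega-1}n^2)$ for two levels of sizes $2\le m\le n$, and $\Oc(N^{1.92})$ for three equal levels. For any fixed number $d\ge2$ of equal levels, the minimal polynomial and $p(T)g$ cost $\Oc(N^{2-\varepsilon})$ operations for some $\varepsilon>0$ (Theorem~\ref{th:multi}).

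The proof has two main ingredients. The first applies the idea of reduction of \cite{KMS} to $I-zT$, with coefficients in $\kk[z]/(z^k)$. A shifted solution is again a solution, up to an error along the boundary of the box. This error is a multiple of $z$, so the reduction terminates. Starting from boundedly many solutions, we repeatedly increase their number and halve the width of the strip on which they are stored. Truncations at several scales of this kind were used by van der Hoeven and Larrieu \cite{HL} to represent sufficiently regular Gr\"obner bases.

The second ingredient removes genericity. We prove that the boundary columns of a random multilevel Toeplitz matrix have a short block Krylov sequence under \emph{every} matrix $T$, without preconditioning. The reason is that a polynomial in $z$ which divides both a nonzero element of $\kk(x_1)[z]$ and a nonzero element of $\kk(x_2)[z]$ has, once made monic, constant coefficients.

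Around these ingredients we follow the block Wiedemann scheme \cite{Cop,KV}. Structured projections were used in this scheme in \cite{EGGSV,Vil,KPSV}. Our evaluation of $p(T)g$ is modelled on \cite{NSSV}, and traces were used to find multiplicities in \cite{DPS}.

Section~\ref{sec:res} treats truncated resolvents, and Section~\ref{sec:syz} the projections and their syzygies. The main theorems are proved in Section~\ref{sec:main}.

Throughout, $\kk$ is a field, $d\ge2$ is fixed and $2\le m\le n$. We put
$$n_1=\dots=n_{d-1}=m,\quad n_d=n,\quad w=m^{d-1},\quad N=wn,$$
and $E=\{\alpha\in\ZZ^d;\ 0\le\alpha_i<n_i\}$. The boundary $\partial E$ consists of the $\alpha\in E$ such that $\alpha_i\in\{0,n_i-1\}$ for some $i$. Row and column vectors indexed by $E$ are identified with polynomials in $x=(x_1,\dots,x_d)$ supported on $E$, and $\Pi_E$ truncates a Laurent polynomial to $E$. A \emph{Toeplitz matrix} always means a matrix $T=(t_{\alpha-\beta})_{\alpha,\beta\in E}$. Its symbol is $T(x)=\sum_{\alpha\in E-E}t_\alpha x^\alpha$, and $Tu=\Pi_E(T(x)u(x))$.

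Costs count operations in $\kk$, and we use the fast polynomial arithmetic of \cite{GG}. We write $\MM(a,b,c)$ for the total cost of a bilinear algorithm for the product of an $a\times b$ matrix by a $b\times c$ matrix. We fix $\omega\in[2,3]$ such that $\MM(a,a,a)=\Oc(a^\omega)$; one can take $\omega=2.372$ \cite{ADV}. Random elements are drawn uniformly and independently from a finite set $\Omega\subset\kk$. A small finite field is first replaced by an extension of degree $\Oc(\log N)$, which does not affect the bounds.

\section{Truncated resolvents}\label{sec:res}
We allow for the moment the entries $t_\alpha$ to be $c\times c$ matrices, with $c$ bounded.

\begin{problem}
Given a Toeplitz matrix $T$, an integer $k=\Oc(N)$ and a subset of $\partial E$, find the entries of $T,T^2,\dots,T^k$ whose row and column indices lie in this subset.
\end{problem}

Let $\Lambda=\kk[z]/(z^k)$. On $\Lambda[x^{\pm1}]^c$ we consider the $\Lambda$-linear map
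$$L(u)=u-z\,\Pi_E(T(x)u).$$
It is bijective because $z$ is nilpotent. On vectors supported on $E$ it coincides with $I-zT$.

\begin{definition}
For $\alpha\in E$, let $\psi_\alpha$ be the $c\times c$ matrix such that $L(\psi_\alpha)=x^\alpha I_c$, column by column, and let $h_\alpha=T(x)\psi_\alpha$.
\end{definition}

Thus
\begin{equation}\label{eq:psi}
\psi_\alpha=x^\alpha I_c+z\,\Pi_E(h_\alpha),
\end{equation}
and for $\beta\in E$ the coefficient of $x^\beta$ in $h_\alpha$ is $\sum_{l<k}z^l(T^{l+1})_{\beta\alpha}$.

\subsection{Generators and reduction}
Let $J=\lceil\log_2m\rceil$ and $\nu=\lfloor n/m\rfloor$. At the scale $j\in\{0,\dots,J\}$ we use the mesh
$$(\kappa_1,\dots,\kappa_d)=2^{J-j}(1,\dots,1,\nu).$$

\begin{definition}
To the scale $j$ we attach:
\begin{itemize}
\item the box $B_j=\{\delta\in\ZZ^d;\ |\delta_i|\le\kappa_i \text{ for all } i\}$ and the strip $S_j=\partial E+B_j$;
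\item the set $\Gamma_j$ of the $\alpha\in\partial E$ such that each $\alpha_i$ is a multiple of $\kappa_i$ or equals $n_i-1$;
\item the generators $\psi_\alpha$, $\alpha\in\Gamma_j$;
\item the table $\MH_j$ of the coefficients on $S_j+B_j$ of the $h_\alpha$, $\alpha\in\Gamma_j$.
\end{itemize}
\end{definition}

Put $\rho_j=2^{j(d-1)}$. Each ratio $n_i/\kappa_i$ lies between $2^{j-1}$ and $2^{j+1}$, so
\begin{equation}\label{eq:sizes}
|\Gamma_j|=\Oc(\rho_j),\qquad |B_j|=\Oc(N2^{-jd}).
\end{equation}

\begin{lemma}\label{lem:geo}
\begin{itemize}
\item[(a)] $S_j=\Gamma_j+B_j$.
\item[(b)] If $\beta-\beta'\in B_j$ and exactly one of $\beta,\beta'$ is in $E$, then both are in $S_j$.
\item[(c)] $S_{j+1}+B_{j+1}=S_j$ for $j<J$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $\beta\in\alpha'+B_j$, with $\alpha'\in E$ and $\alpha'_i\in\{0,n_i-1\}$. Put $\alpha_i=\alpha'_i$. For $l\ne i$, let $\alpha_l$ be $0$ if $\beta_l<0$, be $n_l-1$ if $\beta_l\ge n_l$, and be $\kappa_l\lfloor\beta_l/\kappa_l\rfloor$ otherwise. Then $\alpha\in\Gamma_j$ and $\beta-\alpha\in B_j$. The other inclusion is clear.

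(b) Join $\beta$ to $\beta'$ by unit steps, monotonically in each coordinate. Some step has exactly one end $\alpha$ in $E$. Then $\alpha\in\partial E$, and $\beta-\alpha$ and $\beta'-\alpha$ are in $B_j$.

(c) This follows from $B_{j+1}+B_{j+1}=B_j$.
\end{proof}

\begin{proposition}\label{prop:red}
Let $g\in\Lambda[x^{\pm1}]^c$ be supported on $S_j$. Then
$$L^{-1}(g)=\sum_{\alpha\in\Gamma_j}\psi_\alpha q_\alpha$$
for some vectors $q_\alpha$ supported on $B_j$. Given $\MH_j$ and $r\le\Oc(N)$ such vectors $g$, the coefficients on $S_j$ of all the $T(x)L^{-1}(g)$ can be computed in
$$\Osft\big(k\,|B_j|\,\MM(\rho_j,\rho_j,r)\big)$$
operations.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:geo}(a), we can assign to each $\beta\in S_j$ one $\alpha\in\Gamma_j$ such that $\beta-\alpha\in B_j$. This cuts every $v$ supported on $S_j$, in a $\Lambda$-linear way, as
$$v=\sum_{\alpha\in\Gamma_j}x^\alpha q_\alpha,\qquad q_\alpha \text{ supported on } B_j.$$
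Put $u=\sum\psi_\alpha q_\alpha$. Then $T(x)u=\sum h_\alpha q_\alpha$, and \eqref{eq:psi} gives
$$L(u)=v+z\,D(v),\qquad D(v)=\sum_{\alpha\in\Gamma_j}\big(\Pi_E(h_\alpha)\,q_\alpha-\Pi_E(h_\alpha q_\alpha)\big).$$

Let $\delta\in B_j$. The coefficient of $x^\beta$ in $\Pi_E(h_\alpha)x^\delta-\Pi_E(h_\alpha x^\delta)$ is zero unless exactly one of $\beta,\beta-\delta$ is in $E$. In that case it is, up to sign, the coefficient of $x^{\beta-\delta}$ in $h_\alpha$. By Lemma~\ref{lem:geo}(b), $D(v)$ is supported on $S_j$ and involves only the coefficients of the $h_\alpha$ on $S_j$. Hence $D$ is a $\Lambda$-linear endomorphism of the module of vectors supported on $S_j$, and
\begin{equation}\label{eq:strip}
v+z\,D(v)=g
\end{equation}
has a unique solution in this module. The corresponding $u$ is $L^{-1}(g)$, which proves the first assertion.

Let $\bar h_\alpha$ be the truncation of $h_\alpha$ to $S_j+B_j$. Replacing $h_\alpha$ by $\bar h_\alpha$ changes neither $D(v)$ nor the coefficients of $\sum h_\alpha q_\alpha$ on $S_j$. Both are therefore obtained from the two sums $\sum\bar h_\alpha q_\alpha$ and $\sum\Pi_E(\bar h_\alpha)q_\alpha$.

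The set $S_j+B_j=\Gamma_j+B_j+B_j$ is covered by $2^d|\Gamma_j|$ translates of $B_j$. Cut all the $\bar h_\alpha$ along one partition subordinate to this cover. For $r$ vectors $v$, each of the two sums becomes the product of an $\Oc(\rho_j)\times\Oc(\rho_j)$ matrix by an $\Oc(\rho_j)\times r$ matrix, followed by shifts and additions. The entries of these matrices are polynomials supported on $B_j$. Modulo $z^{k'}$, with $k'\le k$, the cost is $\Osft(k'|B_j|\,\MM(\rho_j,\rho_j,r))$.

We solve \eqref{eq:strip} by halving the precision. Modulo $z$, the solution is $v=g$. At precision $k'>1$, we first find the solution $v_0$ modulo $z^{k''}$, where $k''=\lceil k'/2\rceil$. We then find the solution $v_1$ modulo $z^{k'-k''}$ for the right-hand side $(g-v_0-zD(v_0))/z^{k''}$, and return $v_0+z^{k''}v_1$. This recursion adds a factor $\Oc(\log 2k)$ to the cost of applying $D$.
\end{proof}

\subsection{Construction of the generators}

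\begin{theorem}\label{th:table}
The table $\MH_j$ can be computed in $\Osft(kN2^{-jd}\rho_j^{\,\omega})$ operations.
\end{theorem}

\begin{proof}
The set $\Gamma_0$ has bounded size, so $\MH_0$ is obtained from $\Oc(k)$ products by $T(x)$, in $\Osft(kN)$ operations.

Suppose that $\MH_i$ is known. We apply Proposition~\ref{prop:red} to the columns of $x^\alpha I_c$, for $\alpha\in\Gamma_{i+1}\subset S_i$. There are $\Oc(\rho_i)$ of them. We obtain the coefficients of the corresponding $h_\alpha$ on $S_i$, which by Lemma~\ref{lem:geo}(c) form the table $\MH_{i+1}$. By \eqref{eq:sizes}, this step costs $\Osft(kN2^{i((d-1)\omega-d)})$. Since $(d-1)\omega\ge2(d-1)\ge d$, the bound is nondecreasing in $i$.
\end{proof}

From now on, the given matrices have scalar entries. A \emph{word} is a product of a bounded number of factors, each of which is a Toeplitz matrix over $\kk$ or the resolvent $(I-zT')^{-1}$ of such a matrix $T'$.

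\begin{corollary}\label{cor:word}
The following entries of a word can be computed modulo $z^k$:
\begin{itemize}
\item[(a)] those indexed by $\Gamma_J\times\Gamma_J$, in $\Osft(k\,w^\omega n/m)$ operations;
\item[(b)] those indexed by $C\times C$, where $C\subset\partial E$ has $r$ elements, in
$$\Osft\big(kN2^{-jd}(\rho_j^{\,\omega}+\MM(\rho_j,\rho_j,r))\big)$$
operations, for any scale $j$.
\end{itemize}
\end{corollary}

\begin{proof}
The identity is both a Toeplitz matrix and a resolvent. So the word can be written $R_0A_1R_1\cdots A_bR_b$, with $R_i=(I-zT_i)^{-1}$ and $A_i,T_i$ Toeplitz. Let $\mathbf T$ be the block bidiagonal matrix with diagonal $T_0,\dots,T_b$ and superdiagonal $A_1,\dots,A_b$. After reordering its indices, it is a Toeplitz matrix with entries of size $c=b+1$. The block $(0,b)$ of
$$(I-z\mathbf T)^{-1}=I+z\mathbf T(I-z\mathbf T)^{-1}$$
is $z^b$ times the word. We work with $\mathbf T$ at precision $k+b$. For (a), the entries are read from $\MH_J$, and $N2^{-Jd}\rho_J^{\,\omega}=\Oc(w^\omega n/m)$. For (b), we compute $\MH_j$ and apply Proposition~\ref{prop:red} to the columns of $x^\alpha I_c$, $\alpha\in C\subset S_j$.
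\end{proof}

\subsection{Traces}
The trace of a power of $T$ involves all the points of $E$. It can nevertheless be read on two faces.

\begin{proposition}\label{prop:trace}
For a Toeplitz matrix $T$, the traces $\tr(T^l)$, $l<k$, can be computed in $\Osft(k\,w^\omega n/m)$ operations.
\end{proposition}

\begin{proof}
Let $Z$ be the Toeplitz matrix with symbol $x_d$, and let $X$ be the diagonal matrix with entries $\alpha_d$. Then $Y=Z^tX$ is the derivation $\partial/\partial x_d$. Let $P_0$ and $P_1$ be the coordinate projections on the faces $\alpha_d=0$ and $\alpha_d=n-1$. Comparing entries, we find
$$YZ-ZY=I-nP_1,\qquad ZT-TZ=ZTP_1-P_0TZ.$$
Put $R=(I-zT)^{-1}$, so that $ZR-RZ=zR(ZT-TZ)R$. Then
\begin{align*}
\tr(R)&=n\,\tr(P_1R)+\tr\big((ZR-RZ)Y\big)\\
&=n\,\tr(P_1R)+z\,\tr(P_1\,RYRZT)-z\,\tr(P_0\,TZRYR).
\end{align*}

It remains to deal with the factor $X$ in $Y$. If $A$ is Toeplitz, so is $XA-AX$, and
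$$XR-RX=zR(XT-TX)R.$$
We use these rules to move $X$ to the right. Each of $RYRZT$ and $TZRYR$ becomes a bounded sum of terms of the form $F$, $zF$ or $FX$, where $F$ is a word. As $X$ is diagonal, we only need the diagonal entries of these words on the two faces. Both faces are contained in $\Gamma_J$, so Corollary~\ref{cor:word}(a) applies.
\end{proof}

\section{Univariate syzygies}\label{sec:syz}
We now show that a short expansion of the resolvent is enough. Fix an integer $\sigma$ with $1\le\sigma\le w$, and put $e=\lfloor N/\sigma\rfloor$. For $i=1,\dots,d$, choose a set
$$G_i\subset\{\alpha\in E;\ \alpha_i=0\},\qquad |G_i|=\sigma.$$
Let $G=G_1\cup\dots\cup G_d$, and let $G'$ consist of $G$ and the corner $(n_1-1,\dots,n_d-1)$. Then $s=|G'|=|G|+1$ is $\Oc(\sigma)$.

\subsection{Toeplitz projections}
Let $a(x)$ be a Laurent polynomial supported on $E-E$, with random coefficients. Let $A$ be the Toeplitz matrix with symbol $a$, and let $A_\delta$ be its column of index $\delta$. We denote by $\langle\,,\rangle$ the bilinear pairing for which the monomials are orthonormal. For every row vector $\phi$,
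\begin{equation}\label{eq:pair}
\phi A_\delta=\langle x^{-\delta}\phi(x),a\rangle .
\end{equation}
The next lemma is a classical argument on linear spaces of matrices \cite{Fla}.

\begin{lemma}\label{lem:rank}
Let $\MP$ and $\Sigma$ be finite-dimensional vector spaces over an extension of $\kk$. Let $\Phi$ be a bilinear map from $\MP\times\Sigma$ to the Laurent polynomials supported on $E-E$, and put $\Phi_a=\langle\Phi(\cdot,\cdot),a\rangle$. With probability at least $1-\dim\Sigma/|\Omega|$, we have $\Phi(\pi,\phi)=0$ for all $\pi$ in the left kernel and all $\phi$ in the right kernel of $\Phi_a$.
\end{lemma}

\begin{proof}
Let $r\le\dim\Sigma$ be the rank of $\Phi_a$ when $a$ has indeterminate coefficients. The Schwartz--Zippel lemma, applied to a minor of order $r$, shows that the random $a$ gives rank $r$ with the stated probability. In that case choose bases in which $\Phi_a=\mathrm{diag}(I_r,0)$.

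For any $b$ and an indeterminate $\epsilon$, the minors of order $r+1$ of $\Phi_a+\epsilon\Phi_b$ vanish. In the minors which border $I_r$, the coefficients of $\epsilon$ are the entries of the lower right block of $\Phi_b$. This block is therefore zero. So $\langle\Phi(\pi,\phi),b\rangle=0$ for every $b$, when $\pi$ and $\phi$ are in the two kernels.
\end{proof}

\begin{theorem}\label{th:proj}
Let $T$ be any matrix in $\kk^{E\times E}$. With probability at least $1-dN/|\Omega|$, there is a monic $\gamma\in\kk[z]$ of degree at most $e$ such that the image of $\gamma(T)$ is contained in
$$W_0=\mathrm{span}\{T^lA_\delta;\ 0\le l<2e,\ \delta\in G\}.$$
In that case, for every matrix $U$ having the $A_\delta$, $\delta\in G$, among its columns, the span of the columns of $U,TU,\dots,T^{2e-1}U$ is invariant under $T$.
\end{theorem}

\begin{proof}
To a row vector $\phi$ we associate the $\kk(x)$-linear form
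$$\lambda_\phi:\kk(x)[z]\to\kk(x),\qquad z^l\mapsto(\phi T^l)(x).$$
Let $\MP_i$ be the $\kk$-span of the $x^{-\delta}z^l$, for $\delta\in G_i$ and $0\le l<2e$. For each $i$, we apply Lemma~\ref{lem:rank} to $\Phi(\pi,\phi)=\lambda_\phi(\pi)$ on $\MP_i\times\kk^E$. Its conclusion holds for all $i$ with the stated probability. By \eqref{eq:pair},
$$\Phi_a(x^{-\delta}z^l,\phi)=\phi\,T^lA_\delta.$$
So the left kernel consists of the linear relations between the vectors $T^lA_\delta$, $\delta\in G_i$, $l<2e$. The right kernel contains every $\phi$ which vanishes on $W_0$.

Since $(e+1)\sigma>N$, the left kernel contains some $\pi_i\neq0$ of degree at most $e$ in $z$. Multiplying this relation by powers of $T$ shows that it also contains $z^l\pi_i$ for $l<e$. Hence, if $\phi$ vanishes on $W_0$,
\begin{equation}\label{eq:rec}
\lambda_\phi(z^l\pi_i)=0\qquad(0\le l<e,\ 1\le i\le d).
\end{equation}

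Let $\gamma$ be the monic gcd of $\pi_1,\dots,\pi_d$ in $\kk(x)[z]$. By the choice of $G_i$, the polynomial $\pi_i$ does not involve $x_i$. The coefficients of its monic divisor $\gamma$ are then algebraic over the field $\kk(x_l;\ l\ne i)$, which is algebraically closed in $\kk(x)$. So $\gamma$ does not involve $x_i$. This holds for every $i$, and thus $\gamma\in\kk[z]$.

We can write $\gamma=\sum b_i\pi_i$ with $b_i\in\kk(x)[z]$ of degree less than $e$. Indeed, it suffices to take $\pi_{i_0}$ of largest degree and to reduce the $b_i$, $i\ne i_0$, modulo $\pi_{i_0}$ in any B\'ezout relation. Then \eqref{eq:rec} gives $\lambda_\phi(\gamma)=0$, that is $\phi\,\gamma(T)=0$. This proves the first assertion.

For the second, divide $z^{2e}$ by $\gamma$. Each column of $T^{2e}U$ is then the sum of a vector in the image of $\gamma(T)$ and of a combination of columns of the $T^lU$, $l<e$.
\end{proof}

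We also need the following property, which is familiar for one level (compare \cite{KS}).

\begin{proposition}\label{prop:inj}
Let $C\subset E$, and let $\Sigma$ be a space of row vectors over $\overline\kk$ with $\dim\Sigma\le|C|$. With probability at least $1-\dim\Sigma/|\Omega|$, no nonzero $\phi\in\Sigma$ satisfies $\phi A_\delta=0$ for all $\delta\in C$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:rank} to $\MP=\mathrm{span}\{x^{-\delta};\ \delta\in C\}$ and $\Phi(\pi,\phi)=\pi(x)\phi(x)$. If the right kernel were nonzero, the left kernel would be nonzero too, because $\dim\MP\ge\dim\Sigma$. Two nonzero Laurent polynomials would then have product zero.
\end{proof}

\subsection{The module of syzygies}
Let $T\in\kk^{E\times E}$ and $g\in\kk^E$, and let $A,A'$ be independent random Toeplitz matrices. Let $U$ be the $N\times s$ matrix whose first column is $g$ and whose other columns are the $A_\delta$, $\delta\in G$. Let $V$ be the $s\times N$ matrix whose rows are the $(A'_\delta)^t$, $\delta\in G'$.

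\begin{definition}
We denote by $W$ the span of the columns of $U,TU,\dots,T^{2e-1}U$. The module of syzygies of $U$ is
$$\ML=\Big\{q=\sum_lq_lz^l\in\kk[z]^s;\ \sum_lT^lUq_l=0\Big\}.$$
\end{definition}

\begin{proposition}\label{prop:syz}
With probability at least $1-(2d+1)N/|\Omega|$, the following hold.
\begin{itemize}
\item[(a)] $W$ is invariant under $T$, and $W\simeq\kk[z]^s/\ML$, where $z$ acts on $W$ as $T$. The map induced by $T$ on $\kk^E/W$ has at most $e$ distinct eigenvalues in $\overline\kk$.
\item[(b)] From the matrices $M_l=VT^lU$, $0\le l\le4e$, one computes in $\Osft(\sigma^{\omega-1}N)$ operations a matrix $Q\in\kk[z]^{s\times s}$ of degree at most $2e$ whose columns are a basis of $\ML$.
\end{itemize}
\end{proposition}

\begin{proof}
Theorem~\ref{th:proj} for $T$ and $A$ gives (a). It also shows that $\ML$ contains the columns of a matrix $z^{2e}I_s+(\text{terms of lower degree})$. By division, $\ML$ is generated by its elements of degree at most $2e$.

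The same theorem for $T^t$ and $A'$ shows that
$$W'=\{u;\ VT^lu=0\text{ for }0\le l<2e\}$$
is invariant under $T$. If $W\cap W'\ne0$, then $V$ annihilates an eigenvector of $T$ in $W\otimes\overline\kk$. As the module $W$ has $s$ generators, each of its eigenspaces has dimension at most $s=|G'|$. These eigenspaces do not depend on $A'$, and their dimensions add up to at most $N$. By Proposition~\ref{prop:inj}, $V$ is injective on each of them, except with probability $N/|\Omega|$. We may thus assume that $W\cap W'=0$.

Put $M(z)=\sum_{l=0}^{4e}M_lz^{4e-l}$, and consider the module of the pairs $(q,r)\in\kk[z]^{2s}$ such that
$$Mq\equiv r\pmod{z^{4e+1}}.$$
By \cite{GJV}, a reduced basis of this module, that is, a basis with linearly independent leading coefficient vectors, is computed in $\Osft(s^\omega e)$ operations.

If $\deg q\le2e$ and $0\le i\le4e-\deg q$, the coefficient of $z^{4e-i}$ in $Mq$ is
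$$VT^i\sum_lT^lUq_l.$$
For a pair $(q,r)$ of degree at most $2e$, these coefficients vanish for $i<2e$. So $\sum T^lUq_l\in W\cap W'$, and $q\in\ML$. Conversely, if $q\in\ML$ is nonzero of degree at most $2e$, the remainder $r$ of $Mq$ modulo $z^{4e+1}$ has degree less than $\deg q$.

Keep the vectors of degree at most $2e$ in the reduced basis. They generate all the pairs of degree at most $2e$, so their components $q$ generate $\ML$. These components carry the leading coefficients, so they are independent. There are $s$ of them, because $\kk[z]^s/\ML$ has finite dimension.
\end{proof}

\subsection{Euclidean division}
We use two deterministic results on polynomial matrices with $\Oc(s)$ rows and columns and degree $\Oc(e)$. A basis of the kernel \cite{ZLS}, and the determinant in the nonsingular square case \cite{LNZ}, can be computed in $\Osft(s^\omega e)$ operations.

\begin{proposition}\label{prop:div}
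Suppose that $T$ is Toeplitz and that the conclusions of Proposition~\ref{prop:syz} hold. Given $Q$ and a polynomial $p$ of degree at most $N$, one computes the characteristic polynomial of $T$ on $W$, the minimal polynomial of $g$ under $T$, and the vector $p(T)g$, in $\Osft(\sigma^{\omega-1}N+eN)$ operations.
\end{proposition}

\begin{proof}
The first polynomial is $\det Q$ up to a scalar, since $Q$ presents $W$.

Let $\mathbf e_1$ be the first basis vector of $\kk[z]^s$. A polynomial $\mu$ satisfies $\mu(T)g=0$ if and only if $\mu\mathbf e_1\in\ML$. The kernel of $(Q\mid-\mathbf e_1)$ has rank one. We compute its generator $(u,\mu)$, with $\mu$ monic. Then $Qu=\mu\mathbf e_1$, and $\mu$ is the minimal polynomial of $g$. By Cramer's rule, $\deg u=\Oc(N)$.

Divide entrywise, $pu=\mu u'+u''$ with $\deg u''<\deg\mu$, in $\Osft(sN)$ operations. The vector
$$q=p\,\mathbf e_1-Qu'=Qu''/\mu$$
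is polynomial, has degree less than $2e$, and is congruent to $p\,\mathbf e_1$ modulo $\ML$. To obtain $Qu''$, we cut $u''$ into $\Oc(s)$ slices of degree less than $e$ and perform one matrix product, in $\Osft(s^\omega e)$ operations. Finally
$$p(T)g=\sum_{l<2e}T^lUq_l$$
is evaluated by Horner's rule. Each of the $2e$ steps needs one product by $T$ and one by $A$, hence $\Osft(N)$ operations.
\end{proof}

\section{Bivariate and multivariate cases}\label{sec:main}

\begin{problem}\label{pb:main}
Given a Toeplitz matrix $T$ on $E$, find:
\begin{itemize}
\item[(i)] the vector $p(T)g$, for given $g\in\kk^E$ and $p\in\kk[z]$ of degree at most $N$;
\item[(ii)] the minimal polynomial of $T$;
\item[(iii)] the characteristic polynomial of $T$.
\end{itemize}
\end{problem}

\subsection{The characteristic polynomial}

\begin{theorem}\label{th:main}
Over any field, parts {\rm(i)} and {\rm(ii)} of Problem~\ref{pb:main} are solved by Monte Carlo algorithms in
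$$\Osft(w^\omega n^2/m)$$
operations, with probability of error at most $(2d+2)N/|\Omega|$. The same holds for part {\rm(iii)} under either of the following hypotheses:
\begin{itemize}
\item[(a)] the characteristic of $\kk$ is zero or larger than $N$;
\item[(b)] every eigenspace of $T$ over $\overline\kk$ has dimension at most $w$.
\end{itemize}
\end{theorem}

\begin{proof}
We take $\sigma=w$, so that $e=n$, and
$$G_i=\{\alpha\in E;\ \alpha_i=0,\ \alpha_d\in\{0,\nu,\dots,(m-1)\nu\}\}.$$
Each $G_i$ has $w$ elements, and $G'\subset\Gamma_J$.

The first columns $VT^lg$ of the matrices $M_l$, $l\le4n$, are computed directly in $\Osft(nN)$ operations. The other columns are given by the entries indexed by $G'\times G$ of the word $(A')^t(I-zT)^{-1}A$, modulo $z^{4n+1}$. By Corollary~\ref{cor:word}(a), they cost $\Osft(w^\omega n^2/m)$. Propositions~\ref{prop:syz} and~\ref{prop:div} then cost $\Osft(w^\omega n+wn^2)$, which is within the bound since $m\le n$ and $m\le w$. This solves (i).

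For (ii), we choose $g$ at random. Its minimal polynomial is that of $T$ unless $g$ lies in one of at most $N$ proper subspaces, one for each irreducible factor. This adds $N/|\Omega|$ to the probability of error.

For (iii), we take $g=0$. The characteristic polynomial of $T$ is $\chi_0\chi_1$, where $\chi_0$ and $\chi_1$ are those of the maps induced on $W$ and on $\kk^E/W$. Proposition~\ref{prop:div} gives $\chi_0$, and hence the degree of $\chi_1$.

Assume (a). By Proposition~\ref{prop:syz}(a), $\chi_1$ has at most $n$ distinct roots. Therefore
$$\frac{\chi_1'}{\chi_1}=\sum_{l\ge0}\tr(T^l)\,z^{-l-1}-\frac{\chi_0'}{\chi_0}$$
is a strictly proper rational function whose reduced denominator has degree at most $n$. Proposition~\ref{prop:trace} gives the first $2n$ coefficients of this series within the announced cost, and Pad\'e approximation recovers the function. Expanding it to order $N+1$ gives the power sums of the roots of $\chi_1$. Since $1,\dots,N$ are invertible in $\kk$, one exponential of a power series then yields $\chi_1$ in $\Osft(N)$ operations \cite{BFSS}.

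Assume (b). If $W\ne\kk^E$, some left eigenvector of $T$ vanishes on $W$, and thus on all the $A_\delta$, $\delta\in G$. The left eigenspaces have dimension at most $w\le|G|$. By Proposition~\ref{prop:inj}, this event has probability at most $N/|\Omega|$. Outside it, $\chi_1=1$.
\end{proof}

For Toeplitz-block-Toeplitz matrices we have $w=m$, and the cost is $\Osft(m^{\omega-1}n^2)$. When $m=n$, the cost is $\Osft(w^{\omega-1}N)$ for every $d$, which is the bound of \cite{BJS} for one linear system of displacement rank $w$. With $\omega=2.372$, it is $\Oc(N^{1.69})$ for two equal levels and $\Oc(N^{1.92})$ for three.

\subsection{Any number of levels}
For large $d$ the preceding bound exceeds $N^2$. We then stop the construction at an intermediate scale. We use the theorem of Lotti and Romani \cite{LR}: for every $\eta>0$, there is an integer $b\ge2$ such that $\MM(\rho,\rho,\rho^b)=\Oc(\rho^{b+1+\eta})$.

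\begin{theorem}\label{th:multi}
For every field $\kk$ and every $d\ge2$, there is $\varepsilon>0$ with the following property. When $m=n$, parts {\rm(i)} and {\rm(ii)} of Problem~\ref{pb:main} are solved by Monte Carlo algorithms in $\Oc(N^{2-\varepsilon})$ operations, with probability of error at most $(2d+2)N/|\Omega|$.
\end{theorem}

\begin{proof}
Take $b$ corresponding to $\eta=1/(2d)$. Let $j$ be the largest integer such that $\sigma=\rho_j^{\,b}$ is at most $N^{1/4}$. Then $0\le j\le J$, $\sigma\le w$, and
$$2^{j+1}>N^{1/(4b(d-1))}.$$
Choose any sets $G_i$ of size $\sigma$ as in Section~\ref{sec:syz}, and proceed as in the proof of Theorem~\ref{th:main}. This time we use Corollary~\ref{cor:word}(b), with $C=G'$ and $k=4e+1=\Oc(N/\sigma)$. As $\rho_j^{\,\omega}\le\rho_j^3\le\sigma\rho_j$, its cost is
$$\Osft\Big(\frac{N^2}{\sigma}\,2^{-jd}\,\sigma\rho_j^{1+\eta}\Big)\subset\Osft(N^22^{-j/2}).$$
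The other steps cost $\Osft(\sigma^{\omega-1}N+eN)\subset\Osft(N^{3/2}+N^22^{-j})$. Any positive $\varepsilon<1/(8b(d-1))$ is therefore suitable.
\end{proof}

\section{Conclusions}
Reduction by a few generators becomes effective in several variables when it is applied to the resolvent. Together with Toeplitz projections, it gives the minimal polynomial and $p(T)g$ in $\Osft(N^{(\omega+1)/2})$ operations for every Toeplitz-block-Toeplitz matrix with equal levels. In zero or large characteristic, it also gives the characteristic polynomial.

In small characteristic, traces determine multiplicities only modulo the characteristic, and we do not obtain the characteristic polynomial when an eigenspace is large. We have not treated pencils $T_0-zT_1$ with a general $T_0$, for which the error in the reduction is no longer a multiple of $z$. Nor does the method lower the cost of solving one Toeplitz-block-Toeplitz system.

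\end{document}
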